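\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{ex}[1]{\renewcommand\theexample{#1}\example}{\endexample}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ts}{{\theta_\star}}
\newcommand{\As}{\mathcal{A}_\star}
\newcommand{\Bs}{\mathcal{B}_\star}
\newcommand{\Vs}{\mathsf{V}}
\newcommand{\Xs}{\mathsf{X}}
\newcommand{\Us}{\mathsf{U}}
\newcommand{\rate}{\mathsf{r}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp asymptotic rates for iterative optimization algorithms\\
without convexity or symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

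\begin{document}
\maketitle

\begin{abstract}
We study algorithms in which each iterate minimizes a surrogate function built at the
previous one. Douc and Le Corff bounded their asymptotic rate when the constraint set is
convex, the surrogate is smooth and its mixed second derivative is symmetric. We prove a
bound that allows arbitrary sets, nonsmooth penalties and nonsymmetric mixed derivatives.
Under their assumptions it is never larger than their bound, and it accounts for active
constraints and curvature. For smooth surrogates on convex sets, symmetry can be dropped
if their ratio is maximized over complex vectors. On arbitrary sets a factor $2$ is lost,
and on semialgebraic sets nothing is lost. Examples show that these constants are optimal.
In the symmetric case we also prove that, on semialgebraic sets, every convergent sequence
has an exact rate. This rate belongs to a finite set whose largest element is our bound.
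\end{abstract}

\section{Introduction}

Many algorithms in statistics and optimization replace a hard problem by a sequence of
easier ones: the next iterate minimizes, over a set $\Theta$, a surrogate built at the
current iterate. The Expectation Maximization (EM) algorithm \cite{dlr} and mirror descent
are the standard examples. When the update is a differentiable map, its local rate is read
from its Jacobian, which for EM is the fraction of missing information \cite{dlr,mr}; see
\cite{mallik} for a recent treatment. Constraints and penalties may destroy this
differentiability, and may even make the update multivalued.

Douc and Le Corff \cite{dlc}, building on \cite{bwy}, avoid differentiating the update.
Their main theorem bounds the rate by a ratio $\hat\rho_\star$ of two second derivatives
of the surrogate. It requires a convex set, a smooth surrogate and a symmetric mixed
derivative, and it sees $\Theta$ only through its affine hull. More is known for
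particular algorithms. Rates that involve the local geometry are available for
forward-backward splitting under partial smoothness and nondegeneracy \cite{lfp}, and for
projected gradient descent when the projection is differentiable \cite{vr}. For least
squares, \cite{ors} bounds the contraction factor of projected gradient descent by a norm
restricted to a cone, and doubles it when the set is not convex. In these works the mixed
derivative is symmetric. Without symmetry, the classical condition for constrained
iterations bounds an operator norm \cite{dafermos}. The numerical radius is known to give
better bounds for linear iterations \cite{pearcy,xcq}.

We keep the general framework of \cite{dlc} and obtain the following results.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the rate with no convexity and no symmetry, and with
smoothness required only of the coupling between the two arguments of the surrogate. It
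contains \cite[Theorem~1]{dlc}, and it may give a smaller rate when the limit is on the
boundary. For smooth surrogates on convex sets it yields a numerical radius
(Corollary~\ref{cor:smooth}).
\item Theorem~\ref{thm:sharp} shows that each of the three bounds in
Theorem~\ref{thm:main} is sharp. It also shows that, if convexity is simply deleted from
\cite[Theorem~1]{dlc}, geometric convergence can fail for every $\hat\rho_\star>1/2$.
\item In the symmetric case, Theorem~\ref{thm:exact} shows that each convergent sequence
has an exact rate, and that our bound is attained for each given problem. It applies at
any point of a semialgebraic set at which the surrogate grows quadratically. It also
replaces Theorems~3 and~4 of \cite{dlc}, which do not hold as stated
(Remarks~\ref{rem:three} and~\ref{rem:circle}).
\end{itemize}

Several tools are borrowed. Second subderivatives are those of \cite[Chapter~13]{rw}. The
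factor $2$ comes from the same comparison as in \cite{ors}. Lemma~\ref{lem:power} is a
variant of Berger's power inequality \cite{pearcy}, and its Fourier argument is familiar
from the frequency-domain analysis of feedback systems and algorithms \cite{lrp}.
Theorem~\ref{thm:exact} is a nonsmooth counterpart of the theorems of Poincar\'e and
Perron \cite{pituk}. Its proof uses an asymptotic form of the monotonicity of Boyd's power
method \cite{boyd}.

Section~\ref{sec:frame} sets the framework and Section~\ref{sec:main} states the results.
Sections~\ref{sec:A1}--\ref{sec:A5} comment on the assumptions and treat examples.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Section~\ref{sec:disc} gives a
non-asymptotic bound and discusses the limits of the results. The other proofs are in
Appendix~\ref{app:proofs}, and a matrix inequality is proved in Appendix~\ref{app:tech}.

\paragraph{Notation}
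The Euclidean norm and the associated operator norm are both written $\|\cdot\|$, and
$\|x\|_S^2:=x^\top Sx$. We write $z^*$ for the conjugate transpose of a complex vector,
$t_+:=\max(t,0)$, and $B\oplus B$ for the block-diagonal matrix with two blocks $B$. The
gradient of a bivariate function in its second argument is denoted by $\partial_2$. A set
is semialgebraic if it is a finite union of sets defined by finitely many polynomial
equations and inequalities, and a function is semialgebraic if its graph is.

\section{General framework}\label{sec:frame}

Let $\Theta\subset\R^q$ have at least two points, and let
$(\theta,\theta')\mapsto\Q_\theta(\theta')$ be a real function on $\Theta\times\Theta$. A
\emph{run} is a sequence in $\Theta$ such that
\[
\theta_{n+1}\in\M(\theta_n),\qquad
\M(\theta):=\argmin_{\theta'\in\Theta}\Q_\theta(\theta').
\]
Ties may be broken in any way. Fix $\ts\in\Theta$, and set $\Xs:=\Theta-\ts$,
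$\Vs:=\mathrm{span}(\Xs)$ and $\Delta_n:=\theta_n-\ts$. The \emph{rate} of a run is
\[
\rate:=\limsup_{n\to\infty}\|\Delta_n\|^{1/n}.
\]
Thus $\rate\le\rho_0$ means that $\Delta_n=o(\rho^n)$ for all $\rho>\rho_0$.

The four assumptions of \cite{dlc} are as follows.
\begin{itemize}
\item[(H1)] $\Theta$ is convex.
\item[(H2)] $\theta_n\to\ts$.
\item[(H3)] Near $(\ts,\ts)$ in $\R^q\times\R^q$, $\Q$ is defined and continuous, and
$\partial_2\Q$ exists and is $C^1$.
\end{itemize}
Under (H3), define a vector $g$, a symmetric matrix $\As$ and a matrix $\Bs$ by
\begin{equation}\label{eq:taylor}
\partial_2\Q_{\ts+x}(\ts+y)=g+\As y-\Bs x+o(\|x\|+\|y\|).
\end{equation}
\begin{itemize}
\item[(H4)] $\Bs=\Bs^\top$, and $|v^\top\Bs v|<v^\top\As v$ on $\Vs\setminus\{0\}$.
\end{itemize}
By \cite[Theorem~1]{dlc}, these assumptions imply
\begin{equation}\label{eq:dlc}
\rate\le\hat\rho_\star:=\max_{v\in\Vs\setminus\{0\}}\frac{|v^\top\Bs v|}{v^\top\As v}.
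\end{equation}

\begin{ex}{1}[Constrained and penalized EM]
For a model $p_\theta$ with latent data $X$, observed data $Y$ and penalty $\pi$, take
$\Q_\theta(\theta')=-\mathbb{E}_\theta[\log p_{\theta'}(X,Y)\mid Y]+\pi(\theta')$. Sparsity
and rank constraints violate (H1), and an $\ell^1$ penalty violates (H3) when $\ts$ has a
zero coordinate.
\end{ex}

\begin{ex}{2}[Mirror descent for variational inequalities]
For a vector field $F$, a step size $\eta>0$ and a mirror map $\Phi$ with Bregman
divergence $D_\Phi$, take $\Q_\theta(\theta')=\eta F(\theta)^\top\theta'+D_\Phi(\theta',\theta)$.
In the smooth case $\As$ is the Hessian of $\Phi$ at $\ts$ and $\Bs=\As-\eta J$, where $J$
is the Jacobian of $F$ at $\ts$. For games and saddle point problems $J$ is usually not
symmetric, and (H4) fails.
\end{ex}

\section{Asymptotic convergence rate}\label{sec:main}

Set $G(y):=\Q_\ts(\ts+y)-\Q_\ts(\ts)$ for $y\in\Xs$, and $G(y):=+\infty$ for $y\notin\Xs$.
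Our basic assumptions put no structure on $\Theta$.
\begin{itemize}
\item[(A1)] $\theta_n\to\ts$.
\item[(A2)] There is a matrix $\Bs$ such that, as $(x,y)\to(0,0)$ in $\Xs\times\Xs$,
\[
\Q_{\ts+x}(\ts+y)-\Q_{\ts+x}(\ts)=G(y)-y^\top\Bs x+o(\|x\|^2+\|y\|^2).
\]
\item[(A3)] There is $\gamma>0$ such that $G(y)\ge\gamma\|y\|^2$ near $0$.
\end{itemize}
The role of $\As$ is played by the second subderivative
\[
a(u):=\liminf_{t\downarrow0,\ u'\to u}\frac{2G(tu')}{t^2}.
\]
Call $\psi:\R^q\to[0,+\infty]$ \emph{admissible} if it is lower semicontinuous,
$\psi(0)=0$, $\psi(su)=s^2\psi(u)$ for $s>0$, and $\psi\ge c\|\cdot\|^2$ for some $c>0$.
Under (A3), $a$ is admissible and is infinite outside $\Vs$. For an admissible $\psi$, the
set $\{\psi\le1\}$ is compact, and we define
\begin{equation}\label{eq:rho}
\rho_m(\psi):=\max_{\psi(u_0),\dots,\psi(u_m)\le1}\ \prod_{j=1}^m(u_j^\top\Bs u_{j-1})_+,
\qquad \rho(\psi):=\lim_{m\to\infty}\rho_m(\psi)^{1/m}.
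\end{equation}
The limit exists because $\rho_{m+n}\le\rho_m\rho_n$. The quantity $\rho(\psi)$ is
nonincreasing in $\psi$, and $\rho(c\psi)=\rho(\psi)/c$ for $c>0$.

Each of the next two assumptions improves the bound.
\begin{itemize}
\item[(A4)] $\Theta$ is convex, and $G(y)=h(y)+\frac12y^\top\As y+o(\|y\|^2)$ on $\Xs$,
where $h$ is convex, $h(0)=0$, and $\As$ is symmetric and positive semidefinite on $\Vs$.
\item[(A5)] If $a(u)<\infty$ and $t_k\to0$ with $t_k>0$, there are $z_k\in\Xs$ such that
$z_k/t_k\to u$ and $2G(z_k)/t_k^2\to a(u)$.
\end{itemize}
Assumption (A5) is twice epi-differentiability. It covers semialgebraic constraints and
penalties, convex or not (Section~\ref{sec:A5}). Under (A4), let
$\bar a(u):=\frac12\big(a(u)+u^\top\As u\big)$, which is admissible.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item With no further assumption, $\rate\le2\rho(a)$.
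\item Under (A4), $\rate\le\rho(\bar a)$.
\item Under (A5), $\rate\le\rho(a)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proof}.\end{proof}

To evaluate these bounds, let $S$ be symmetric and positive definite on $\Vs$, and define
the numerical radius
\[
w_\Vs(S,B):=\max_{z\in(\Vs+i\Vs)\setminus\{0\}}\frac{|z^*Bz|}{z^*Sz}.
\]

\begin{proposition}\label{prop:eval}
Let $\psi$ be admissible.
\begin{enumerate}[(i)]
\item If $\Bs$ is symmetric, then
$\rho(\psi)=\max\{v^\top\Bs u:\psi(u)\le1,\ \psi(v)\le1\}$.
\item If $\psi\ge\|\cdot\|_S^2$ on $\Vs$ and $\psi=+\infty$ outside $\Vs$, then
$\rho(\psi)\le w_\Vs(S,\Bs)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:eval}.\end{proof}

\begin{corollary}\label{cor:smooth}
Assume (H2), (H3), and that $\As$ is positive definite on $\Vs$. Set
$w_\star:=w_\Vs(\As,\Bs)$.
\begin{enumerate}[(i)]
\item If $\Theta$ is convex, then $\rate\le\rho(\bar a)\le w_\star$.
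\item If $\Theta$ is arbitrary and $g^\top y\ge0$ on $\Xs$, then $\rate\le2w_\star$. If
$\Theta$ is also semialgebraic, then $\rate\le w_\star$.
\end{enumerate}
If $\Bs$ is symmetric, then $w_\star=\hat\rho_\star$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:eval}.\end{proof}

Part (i) contains \eqref{eq:dlc}. Complex vectors are needed, since the real ratio in
\eqref{eq:dlc} vanishes for every antisymmetric $\Bs$. Without symmetry, the one-step
argument of \cite{dlc} gives the operator norm of $\Bs$ on $(\Vs,\|\cdot\|_{\As})$, which
lies between $w_\star$ and $2w_\star$. The next theorem shows that our constants cannot be
improved. In all four parts $\ts=0$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item Let $0<w\le r<2w\le1$. There is a problem with $\Theta$ compact and
$\Q_\theta(\theta')=\frac12\|\theta'-\Bs\theta\|^2$ that has $w_\star=w$ and a run with
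$\|\theta_n\|=r^n$.
\item Let $\kappa>0$ and $0<r<w/(1+\kappa/2)\le1$. There is a problem satisfying
(A2)--(A4), with $\As=I$, $w_\Vs(I,\Bs)=w$ and $a\ge(1+\kappa)\|\cdot\|^2$, that has a run
with $\|\theta_n\|=r^n$.
\item Let $S,B\in\R^{d\times d}$, with $S$ symmetric positive definite and
$w:=w_{\R^d}(S,B)\in(0,1)$. There are a convex polyhedral cone $\Theta\subset\R^{2d}$ with
nonempty interior and a quadratic $\Q$ such that $\As=S\oplus S$, $\Bs=B\oplus B$, and some
run has rate $w_\star=w$.
\item Let $b\in(1/2,1)$ and $\Q_\theta(\theta')=\frac12\|\theta'-b\theta\|^2$. There is a
compact set $\Theta\subset\R^2$ on which some run converges to $0$ with
$\|\theta_n\|^{1/n}\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

In (i), (ii) and (iii), the corresponding parts of Theorem~\ref{thm:main} and
Proposition~\ref{prop:eval} bound the rate by $2w$, $w/(1+\kappa/2)$ and $w$. These values
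are approached or attained. In (ii) we have $\rho(a)\le w/(1+\kappa)$, so convexity alone
does not give the bound $\rho(a)$. By (iii), the numerical radius is the best geometric
rate, valid on all convex sets, that depends only on $(\As,\Bs)$ and is unchanged when both
matrices are duplicated. In (iv), assumptions (H2)--(H4) hold with $g=0$ and
$\hat\rho_\star=b$. The threshold $w_\star<1/2$ given by Corollary~\ref{cor:smooth}(ii) is
therefore optimal, even for scalar matrices.

We now turn to exact rates. Let $\Us:=\{a\le1\}$ and $\sigma(p):=\max_{u\in\Us}p^\top u$.
For symmetric $\Bs$, define
\[
\Sigma:=\big\{v^\top\Bs u:\ u,v\in\Us,\ v^\top\Bs u=\sigma(\Bs u)=\sigma(\Bs v)\big\}.
\]
These are the values of $v^\top\Bs u$ at the pairs that are maximal in each variable
separately. We have $0\in\Sigma$, and $\max\Sigma=\rho(a)$ by
Proposition~\ref{prop:eval}. To produce runs, we use a stability assumption.
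\begin{itemize}
\item[(A$'$1)] For every $\varepsilon>0$ there is $\delta>0$ such that, if
$\theta\in\Theta$ and $\|\theta-\ts\|\le\delta$, then $\M(\theta)$ is nonempty and lies
within distance $\varepsilon$ of $\ts$.
\end{itemize}

\begin{theorem}\label{thm:exact}
Assume (A2), (A3) and (A5), that $\Bs$ is symmetric, and that $\Sigma$ has empty interior.
\begin{enumerate}[(i)]
\item For every run that converges to $\ts$ and is not eventually constant, there is
$\lambda\in\Sigma$ such that
\[
\lim_{n\to\infty}\frac{G(\Delta_{n+1})}{G(\Delta_n)}=\lambda^2
\qquad\text{and}\qquad
\lim_{n\to\infty}\|\theta_n-\ts\|^{1/n}=\lambda.
\]
\item If (A$'$1) holds and $0<\rho(a)<1$, then $\rho(a)$ is the supremum of the rates of
the runs that converge to $\ts$. If $\Sigma$ is finite, it is attained by runs that start
arbitrarily close to $\ts$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

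The set $\Sigma$ is finite for semialgebraic constraints and for submanifolds
(Proposition~\ref{prop:A5}). Under (H1)--(H4), with $\ts$ in the relative interior of
$\Theta$, the set $\Us$ is the unit ball of $(\Vs,\|\cdot\|_{\As})$. Then $\Sigma$ consists
of $0$ and the moduli of the eigenvalues of $\Bs$ relative to $\As$ on $\Vs$.

\begin{remark}\label{rem:three}
Theorem~3 of \cite{dlc} asserts, for a smooth surrogate and an interior limit, that the
rate equals $\hat\rho_\star$ if every tail of $(\Delta_n)$ spans $\Vs$ and
$\hat\rho_\star^2\le\check\rho_\star$. Here $\check\rho_\star$ is the minimum of the ratio
in \eqref{eq:dlc}. For a counterexample, take $\Theta=\R^2$ and
\[
\Q_\theta(\theta')=\tfrac12\|\theta'-T(\theta)\|^2,\qquad T(x,y)=(x/2-7y^2/16,\ y/4).
\]
At $\ts=0$ we have $\hat\rho_\star=1/2$ and $\check\rho_\star=1/4$. Every tail of the run
$\theta_n=(16^{-n},4^{-n})$ spans $\R^2$, yet its rate is $1/4$.
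\end{remark}

\section{Comments on A1}\label{sec:A1}

Convergence need not be assumed if the run starts close enough to $\ts$. Let $\psi_\star$
denote $a/2$, $\bar a$ or $a$, in cases (i), (ii) and (iii) of Theorem~\ref{thm:main}
respectively. In each case the bound of the theorem is $\rho(\psi_\star)$.

\begin{proposition}\label{prop:local}
Assume (A$'$1), (A2) and (A3), and let $\rho(\psi_\star)<\rho<1$. There are $\delta,C>0$
such that every point of $\Theta$ within distance $\delta$ of $\ts$ starts a run, and every
such run satisfies $\|\Delta_n\|\le C\rho^n\|\Delta_0\|$ for all $n$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:comments}.\end{proof}

In particular, a run then converges to $\ts$ as soon as $\ts$ is one of its limit points.
Assumption (A$'$1) holds if $\Theta$ is compact, $\Q$ is continuous and
$\M(\ts)=\{\ts\}$, because $\M$ then has nonempty values and a closed graph.

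\section{Comments on A2--A4}\label{sec:A2}

Suppose that
\begin{equation}\label{eq:pen}
\Q_\theta(\theta')=\Q^0_\theta(\theta')+\pi(\theta'),
\end{equation}
where $\Q^0$ satisfies (H3) and $\pi:\Theta\to\R$ is arbitrary. Let $g,\As,\Bs$ be given by
\eqref{eq:taylor} for $\Q^0$. Integrating \eqref{eq:taylor} along the segment from $0$ to
$y$ gives
\[
\Q^0_{\ts+x}(\ts+y)-\Q^0_{\ts+x}(\ts)
=g^\top y+\tfrac12y^\top\As y-y^\top\Bs x+o(\|x\|^2+\|y\|^2).
\]
Hence (A2) holds, and on $\Xs$,
\begin{equation}\label{eq:G}
G(y)=h(y)+\tfrac12y^\top\As y+o(\|y\|^2),\qquad h(y):=g^\top y+\pi(\ts+y)-\pi(\ts).
\end{equation}
So (A4) holds if $\Theta$ and $\pi$ are convex and $\As$ is positive semidefinite on $\Vs$.

Under (A3) and (A4), for $y\in\Xs$ we have $h(y)\ge h(sy)/s\ge-O(s)$ as $s\downarrow0$.
Thus $h\ge0$ and $a(u)\ge u^\top\As u$. The three bounds are therefore ordered:
$\rho(a)\le\rho(\bar a)\le2\rho(a)$. The difference $a(u)-u^\top\As u$ is the curvature
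contributed by the constraint and the penalty, and $\bar a$ keeps half of it.

Suppose now that $\pi=0$ and $g^\top y\ge0$ on $\Xs$. Let $\mathsf T$ be the tangent cone,
that is, the set of limits of $y_k/t_k$ with $y_k\in\Xs$ and $t_k\downarrow0$. By
\eqref{eq:G},
\begin{equation}\label{eq:cone}
a(u)\ge u^\top\As u\quad\text{for all }u,\qquad
a(u)=+\infty\quad\text{for }u\notin\mathsf T\cap g^\perp .
\end{equation}
Only the directions in the critical cone $\mathsf T\cap g^\perp$ enter our bounds, whereas
\eqref{eq:dlc} uses all of $\Vs$. If $g=0$, then $a(u)=u^\top\As u$ on $\mathsf T$.

\begin{ex}{1}[Population EM, cont.]
Let $\ts$ be the true parameter of a smooth model, and let $\pi=0$. Then $g=0$,
$\As=I_{X,Y}$ and $\Bs=I_{X,Y}-I_Y\succeq0$, where $I_{X,Y}$ and $I_Y$ are the complete and
observed Fisher information matrices \cite[Example~1.1]{dlc}. Suppose that
$I_{X,Y}\succ0$ and that $\ts$ is not isolated in $\Theta$. Proposition~\ref{prop:eval}
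and the Cauchy--Schwarz inequality give
\[
\rho(a)=1-\min_{u\in\mathsf T\setminus\{0\}}\frac{u^\top I_Yu}{u^\top I_{X,Y}u}.
\]
If $\Theta$ is convex, then $\bar a=a$. On a convex or semialgebraic set, convergence is
therefore geometric as soon as $u^\top I_Yu>0$ on $\mathsf T\setminus\{0\}$, even if $I_Y$
is singular on $\Vs$.
\end{ex}

\section{Comments on A5}\label{sec:A5}

\begin{proposition}\label{prop:A5}
Assume \eqref{eq:pen} and (A3), and one of the following conditions:
\begin{enumerate}[(i)]
\item $\Theta$ and $\pi$ are semialgebraic;
\item $\pi=0$, and $\Theta$ is a $C^2$ submanifold near $\ts$.
\end{enumerate}
Then (A5) holds. If $\Bs$ is symmetric, then $\Sigma$ is finite.
\end{proposition}
\begin{proof}See Appendix~\ref{app:comments}.\end{proof}

The smooth part $\Q^0$ need not be semialgebraic. Case (i) includes polyhedra, positive
semidefinite cones, sparsity and rank constraints, and the $\ell^0$ and $\ell^1$ penalties.
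No strict complementarity or constraint qualification is required.

\begin{remark}
A $C^1$-diffeomorphism $\theta=\chi(\zeta)$, with Jacobian $P$ at the limit, preserves
(A1)--(A3) and (A5). It replaces $\Bs$ by $P^\top\Bs P$ and $a$ by $a(P\,\cdot)$, so
$\rho(a)$ and $\Sigma$ are unchanged. By contrast, $\hat\rho_\star$ depends on the
parametrization at boundary points \cite[Remark~2]{dlc}.
\end{remark}

\begin{remark}\label{rem:circle}
Curvature can act in either direction. Let $\ts$ be a unit vector of $\R^2$, let $b,s>0$,
and take
\[
\Q_\theta(\theta')=\tfrac12\|\theta'-s\ts-b(\theta-\ts)\|^2 .
\]
Then $\hat\rho_\star=b$ and $G(y)=\frac12\|y\|^2+(1-s)\ts^\top y$, which equals
$\frac s2\|y\|^2$ when $\|\ts+y\|=1$. Let $\Theta$ be the unit circle, or the unit disc
with $s>1$. Then $a(u)=s\|u\|^2$ for $u\perp\ts$, and $a=+\infty$ elsewhere. Hence
$\rho(a)=b/s$.

On the disc, this is smaller than $\hat\rho_\star$ by the arbitrary factor $s$. On the
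circle with $s=1/2$ and $b=1/4$, the update normalizes $\theta+\ts$. It halves the angle to
$\ts$, so the rate is $1/2=\rho(a)$. Theorem~4 of \cite{dlc}, which treats submanifolds
without a curvature term, would give the bound $1/4$.
\end{remark}

\section{Proof of Theorem 1}\label{sec:proof}

Call $(x,y)\in\Xs\times\Xs$ a \emph{step} if $\ts+y\in\M(\ts+x)$. Assumptions (A2) and
(A3) are in force throughout this section.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho>\rho(\psi_\star)$. By (A1), a tail of $(\Delta_n)$ lies in the ball given by
Proposition~\ref{prop:contract} below. Hence $\Delta_n=O(\rho^n)$ and $\rate\le\rho$. Let
$\rho$ decrease to $\rho(\psi_\star)$.
\end{proof}

\begin{lemma}\label{lem:step}
There are $\delta_0,C_0>0$ such that every step with $\|x\|,\|y\|\le\delta_0$ satisfies
\[
\gamma\|y\|^2\le G(y)\le C_0\|x\|^2.
\]
\end{lemma}
\begin{proof}
Choose $\delta_0$ so that (A3) applies and the remainder in (A2) is at most
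$\frac\gamma4(\|x\|^2+\|y\|^2)$ in absolute value. Comparing the minimizer $y$ with $0$
gives
\[
G(y)\le y^\top\Bs x+\tfrac\gamma4(\|x\|^2+\|y\|^2)
\le\tfrac\gamma2\|y\|^2+C\|x\|^2\le\tfrac12G(y)+C\|x\|^2,
\]
where $C=\|\Bs\|^2/\gamma+\gamma/4$. Take $C_0=2C$.
\end{proof}

\begin{lemma}\label{lem:blow}
Let $(x_k,y_k)$ be steps and let $t_k>0$. Suppose that $t_k\to0$, $x_k/t_k\to u$ and
$y_k/t_k\to v$.
\begin{enumerate}[(i)]
\item We have $a(v)/2\le v^\top\Bs u$.
\item Under (A4), $\bar a(v)\le v^\top\Bs u$.
\item Under (A5), $\lim_k2G(y_k)/t_k^2=a(v)=v^\top\Bs u=\sigma(\Bs u)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By definition, $a(v)\le\liminf_k2G(y_k)/t_k^2$. If $z_k\in\Xs$ and $z_k/t_k\to z$, the
minimality of $y_k$ and (A2) give
\begin{equation}\label{eq:compare}
\frac{G(y_k)}{t_k^2}\le\frac{G(z_k)}{t_k^2}+(v-z)^\top\Bs u+o(1).
\end{equation}
Taking $z_k=0$ proves (i).

For (ii), fix $s\in(0,1)$ and take $z_k=sy_k\in\Xs$. Since $h(sy_k)\le sh(y_k)$,
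\[
G(sy_k)\le sG(y_k)-\tfrac12s(1-s)\,y_k^\top\As y_k+o(t_k^2).
\]
Insert this in \eqref{eq:compare}, divide by $1-s$ and let $k\to\infty$. We obtain
$\frac12a(v)+\frac s2v^\top\As v\le v^\top\Bs u$. Now let $s\uparrow1$.

For (iii), let $a(z)<\infty$ and take $z_k$ from (A5). Then
\[
\tfrac12a(v)-v^\top\Bs u\le\limsup_k\frac{G(y_k)}{t_k^2}-v^\top\Bs u
\le\tfrac12a(z)-z^\top\Bs u .
\]
By (i) we may take $z=v$, which proves that $2G(y_k)/t_k^2\to a(v)$. The display also shows
that $v$ minimizes $\varphi(z):=\frac12a(z)-z^\top\Bs u$. Differentiating
$s\mapsto\varphi(sv)$ at $s=1$ gives $a(v)=v^\top\Bs u$, so $\min\varphi=-a(v)/2$. On the
other hand, by homogeneity,
\[
\min\varphi=\min_{s\ge0,\ z\in\Us}\big(\tfrac12s^2-s\,z^\top\Bs u\big)
=-\tfrac12\sigma(\Bs u)^2. \qedhere
\]
\end{proof}

Without symmetry, a single step may increase the distance to $\ts$. We therefore apply
Lemma~\ref{lem:blow} to many consecutive steps at the same scale.

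\begin{proposition}\label{prop:contract}
For every $\rho>\rho(\psi_\star)$ there are $\delta>0$ and $C\ge1$ with the following
property. If $(x_0,x_1),\dots,(x_{n-1},x_n)$ are steps and $\|x_j\|\le\delta$ for all $j$,
then $\|x_n\|\le C\rho^n\|x_0\|$.
\end{proposition}
\begin{proof}
Let $c>0$ satisfy $\psi_\star\ge c\|\cdot\|^2$. By \eqref{eq:rho}, there is $m\ge1$ such
that
\begin{equation}\label{eq:m}
\|\Bs\|\,\rho_m(\psi_\star)/c<\rho^{m+1}.
\end{equation}
We claim that, for some $\delta\le\delta_0$, every chain of $m+1$ steps in the ball of
radius $\delta$ satisfies $\|x_{m+1}\|\le\rho^{m+1}\|x_0\|$.

Otherwise there are chains $(x^k_0,\dots,x^k_{m+1})$ that tend to $0$ and violate this
inequality. By Lemma~\ref{lem:step}, $t_k:=\|x_0^k\|$ is positive and the vectors
$x_j^k/t_k$ are bounded. Along a subsequence they converge to vectors $u_j$, with
$\|u_0\|=1$ and $\|u_{m+1}\|\ge\rho^{m+1}$. Lemma~\ref{lem:blow} gives
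\[
\psi_\star(u_j)\le u_j^\top\Bs u_{j-1},\qquad 1\le j\le m+1 .
\]
If some $u_j$ were zero, all later ones would be zero. So $N_j:=\psi_\star(u_j)^{1/2}$ is
positive and finite for $1\le j\le m+1$. For $j=1$ the inequality yields
$N_1\le\|\Bs\|/\sqrt c$. For $j\ge2$ it reads
\[
\frac{N_j}{N_{j-1}}\le\Big(\frac{u_j}{N_j}\Big)^{\!\top}\Bs\,\frac{u_{j-1}}{N_{j-1}} .
\]
Multiplying these $m$ inequalities gives
$\sqrt c\,\|u_{m+1}\|\le N_{m+1}\le\rho_m(\psi_\star)\|\Bs\|/\sqrt c$. This contradicts
\eqref{eq:m} and proves the claim.

To conclude, cut a chain into blocks of $m+1$ steps, and apply Lemma~\ref{lem:step} to the
remaining steps, of which there are at most $m$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Non-asymptotic convergence}

The numerical radius also gives a bound at every iteration, with a constant that depends
neither on the dimension nor on the set.

\begin{proposition}\label{prop:nonasym}
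Let $\Theta$ be convex, let each $\Q_\theta$ be differentiable near $\Theta$, and let
$\ts\in\M(\ts)$. Suppose that a symmetric $S\succ0$, a matrix $B$ and a number
$\varepsilon\ge0$ satisfy, for all $\theta,\theta'\in\Theta$,
\begin{align*}
\big(\partial_2\Q_\ts(\theta')-\partial_2\Q_\ts(\ts)\big)^\top(\theta'-\ts)
&\ge\|\theta'-\ts\|_S^2,\\
\big\|\partial_2\Q_\theta(\theta')-\partial_2\Q_\ts(\theta')+B(\theta-\ts)\big\|_{S^{-1}}
&\le\varepsilon\|\theta-\ts\|_S .
\end{align*}
Then every run satisfies
$\|\Delta_n\|_S\le2\,(w_\Vs(S,B)+\varepsilon)^n\|\Delta_0\|_S$ for all $n\ge1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:disc}.\end{proof}

For $B=0$ these are the strong concavity and first-order stability conditions of
\cite{bwy}. Here the linear part of the coupling is charged only its numerical radius.

\begin{ex}{2}[Variational inequalities, cont.]
Take $\Phi=\frac12\|\cdot\|^2$, $0<\mu\le1/2$, and an affine field $F$ with Jacobian
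\[
J=\begin{pmatrix}1&-2(1-\mu)\\0&1\end{pmatrix}.
\]
This field is $\mu$-strongly monotone. For $\eta=1$, the matrix $I-J$ has numerical radius
$1-\mu$. Hence $\|\Delta_n\|\le2(1-\mu)^n\|\Delta_0\|$ on every closed convex set.

The usual contraction factor is $\|I-\eta J\|=\beta+(\beta^2+(1-\eta)^2)^{1/2}$, where
$\beta=\eta(1-\mu)$. It is at least $1$ for $\eta\ge1$. For $0<\eta\le1$ it is at least
$1-\eta\mu+\beta^2/2\ge1-2\mu^2$. To halve the error, the norm bound thus requires order
$\mu^{-2}$ iterations at best, while ours requires order $\mu^{-1}$.
\end{ex}

\subsection{Limits of the exact rate}

Neither the symmetry of $\Bs$ nor the condition on $\Sigma$ can be removed from
Theorem~\ref{thm:exact}.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}[(i)]
\item Consider the problems with $\Q_\theta(\theta')=\frac12\|\theta'-B\theta\|^2$, $B$
rational, and $\Theta$ a union of two coordinate subspaces, all of whose runs converge to
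$0$. For some of them, $\|\theta_n\|^{1/n}$ has no limit along some run. No algorithm
decides, given such a problem and a rational $r$, whether all its runs have rate at most
$r$.
\item There are a problem and a run satisfying (A1)--(A5), with $\Bs=I$, for which
$\|\theta_n-\ts\|^{1/n}$ has no limit.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:disc}.\end{proof}

We leave two questions open. Theorem~\ref{thm:sharp}(iii) doubles the dimension, and we do
not determine the worst rate over convex subsets of $\R^d$ for a given nonsymmetric
$d\times d$ matrix. Nor do we determine the worst rate over arbitrary sets when $\Bs$ is
symmetric and $\hat\rho_\star<1/2$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Evaluation of the rate}\label{app:eval}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
We always have $\rho_m(\psi)\le\rho_1(\psi)^m$. Since $\psi(0)=0$, $\rho_1(\psi)$ is the
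maximum in (i). If $\Bs$ is symmetric and $(u,v)$ attains this maximum, the sequence
$u,v,u,v,\dots$ gives $\rho_m(\psi)=\rho_1(\psi)^m$. For (ii), Lemma~\ref{lem:power} with
$\varepsilon=0$ gives $\rho_m(\psi)\le2w_\Vs(S,\Bs)^m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
By Section~\ref{sec:A2}, (A2) and \eqref{eq:G} hold with $h(y)=g^\top y$. If $\Theta$ is
convex, then (A4) holds, and
$\partial_2\Q_{\theta_n}(\theta_{n+1})^\top(\theta-\theta_{n+1})\ge0$ for all
$\theta\in\Theta$ and all large $n$. Letting $n\to\infty$ gives $g^\top y\ge0$ on $\Xs$.

In both parts, \eqref{eq:G} now yields (A3) and \eqref{eq:cone}.
Proposition~\ref{prop:eval}(ii) gives $\rho(a)\le w_\star$, and also
$\rho(\bar a)\le w_\star$ in the convex case. The bounds follow from
Theorem~\ref{thm:main} and Proposition~\ref{prop:A5}.

Finally, for a symmetric matrix $B$ and $z=x+iy$, we have $z^*Bz=x^\top Bx+y^\top By$.
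Applied to $\As$ and $\Bs$, this gives $w_\star\le\hat\rho_\star$. Real vectors give the
reverse inequality.
\end{proof}

\subsection{Sharpness}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In (i) and (ii), let $(e_j)$ be the canonical basis of $\R^m$, indexed modulo $m$, and set
\[
\Bs e_j:=we_{j+1},\qquad\theta_n:=r^ne_n .
\]
The matrix $\Bs$ has norm $w$ and has $w$ as an eigenvalue, so its numerical radius is $w$.

\smallskip\noindent(i) Choose $m$ such that $r(1+r^m)\le2w$, and let
$\Theta:=\{0\}\cup\{\theta_n:n\ge0\}$. We check that $\theta_{n+1}$ is a nearest point of
$\Theta$ to $\Bs\theta_n=wr^ne_{n+1}$. Its distance is $(r-w)r^n$. The origin and the
points on other axes are at distance at least $wr^n\ge(r-w)r^n$. On the same axis, the
larger points are farther than $\theta_{n+1}$, and the smaller ones are at distance at
least $(w-r^{m+1})r^n\ge(r-w)r^n$.

\smallskip\noindent(ii) Since $w/r-1>\kappa/2$ and $r<1$, we can choose $m$ such that
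\begin{equation}\label{eq:slopes}
\tfrac\kappa2(1+r^m)\le w/r-1\le\tfrac\kappa2(1+r^{-m}).
\end{equation}
For $0\le j<m$, let $h_j$ be the piecewise linear interpolant of $s\mapsto\kappa s^2/2$ at
the nodes $r^{j+lm}$, $l\in\mathbb Z$, with $h_j(0)=0$. It is convex on $[0,\infty)$, and
$h_j(s)\ge\kappa s^2/2$. Take
\[
\Theta:=[0,\infty)^m,\qquad
\Q_\theta(\theta'):=\tfrac12\|\theta'-\Bs\theta\|^2+\sum_{j=0}^{m-1}h_j(\theta'_j).
\]
Then (A2)--(A4) hold with $\As=I$, and $a\ge(1+\kappa)\|\cdot\|^2$.

The minimization of $\Q_{\theta_n}$ is separable. Every coordinate of the minimizer
vanishes, except the one with index $n+1$. At the node $s=r^{n+1}$, the two slopes of the
corresponding interpolant are $\frac\kappa2s(1+r^{m})$ and $\frac\kappa2s(1+r^{-m})$. By
\eqref{eq:slopes}, the number $wr^n-s=s(w/r-1)$ lies between them. So $\theta_{n+1}$ is the
minimizer.

\smallskip\noindent(iii) Duplicating $S$ and $B$ does not change the numerical radius, by
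the triangle inequality. After a linear change of variables we may assume that $S=I$.
Identify $\R^{2d}$ with $\mathbb C^d$, so that $B\oplus B$ acts as $B$. Choose a unit
vector $z\in\mathbb C^d$ such that $\lambda:=z^*Bz$ has modulus $w$. Let
$f_1,\dots,f_{2d-2}$ be an orthonormal basis, over $\R$, of the orthogonal complement of
the plane $\mathbb Cz$. Set
\[
\Theta:=\mathbb Cz+\sum_j[0,\infty)f_j,\qquad g:=\sum_jf_j,\qquad
\Q_\theta(\theta'):=\tfrac12\|\theta'-B\theta+g\|^2 .
\]
If $\|B\theta\|\le1$, the coordinates of $B\theta-g$ along the $f_j$ are nonpositive. Its
projection on $\Theta$ is then $(z^*B\theta)z$. Hence $\theta_n:=s\lambda^nz$ is a run for
small $s>0$, and its rate is $w$.

\smallskip\noindent(iv) Identify $\R^2$ with $\mathbb C$. The circle
$\Gamma:=\{\lambda:|\lambda-b|=1-b\}$ lies in the closed unit disc and contains
$\tau:=2b-1\in(0,1)$. We claim that for every $N\ge1$ there is $\lambda_N\in\Gamma$ with
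\begin{equation}\label{eq:arc}
|\lambda_N|^N\ge\tfrac12,\qquad|\lambda_N^k-b|\ge1-b\quad(1\le k\le N).
\end{equation}
Let $\lambda=e^{-\xi+i\omega}\ne1$ tend to $1$ along $\Gamma$. Since $\Gamma$ is tangent to
the unit circle at $1$, we have $\xi=O(\omega^2)$. For fixed $k$,
\[
|\lambda^k-b|^2=(e^{-k\xi}-b)^2+2be^{-k\xi}(1-\cos k\omega)
=(1-b)^2-2(1-b)k\xi+bk^2\omega^2+O(\omega^4).
\]
The case $k=1$ gives $2(1-b)\xi=b\omega^2+O(\omega^4)$. Therefore
$|\lambda^k-b|^2-(1-b)^2=bk(k-1)\omega^2+O(\omega^4)$, which is positive for $2\le k\le N$
and small $\omega\neq0$. This proves \eqref{eq:arc}.

Let $\theta_0:=1$. Define the ratios $\theta_{n+1}/\theta_n$ in successive blocks
$N=1,2,\dots$, where block $N$ consists of $N$ ratios $\lambda_N$ followed by one ratio
$\tau$. Then $\theta_n\to0$, and $\Theta:=\{0\}\cup\{\theta_n:n\ge0\}$ is compact. For
$\theta\in\Theta$, the ratio $\theta/\theta_n$ has modulus at least $1$, or has modulus at
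most $\tau$, or equals some $\lambda_N^k$ with $1\le k\le N$. In each case
\[
|\theta/\theta_n-b|\ge1-b=|\theta_{n+1}/\theta_n-b|,
\]
so $(\theta_n)$ is a run. The first $n$ ratios meet at most $\sqrt{2n}+1$ blocks. Hence
$(\tau/2)^{\sqrt{2n}+1}\le|\theta_n|\le1$.
\end{proof}

\subsection{Exact rate}\label{app:exact}

We work under the assumptions of Theorem~\ref{thm:exact}. For a step $(x,y)$ in the ball of
Lemma~\ref{lem:step} with $x\ne0$, set $R(x,y):=(G(y)/G(x))^{1/2}$. This quotient is at
most $(C_0/\gamma)^{1/2}$.

\begin{lemma}\label{lem:mono}
Let $(x_k,y_k)$ and $(y_k,z_k)$ be steps that tend to $0$, with $x_k,y_k\ne0$. Suppose that
$R(x_k,y_k)\to\alpha>0$ and $R(y_k,z_k)\to\beta$. Then $\beta\ge\alpha$. If
$\beta=\alpha$, then $\alpha\in\Sigma$.
\end{lemma}
\begin{proof}
Let $t_k:=(2G(x_k))^{1/2}$ and $s_k:=(2G(y_k))^{1/2}$. Lemma~\ref{lem:step} gives
$s_k\to0$. Since $s_k/t_k\to\alpha>0$, also $t_k\to0$. By (A3) and Lemma~\ref{lem:step},
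the vectors $x_k/t_k$, $y_k/s_k$ and $z_k/s_k$ are bounded. Pass to a subsequence along
which they converge, and call the first two limits $u$ and $v$. By the definition of $a$,
both belong to $\Us$.

Apply Lemma~\ref{lem:blow}(iii) to $(x_k,y_k)$ at the scale $t_k$. Since
$y_k/t_k\to\alpha v$, it gives $\alpha^2=\alpha v^\top\Bs u=\sigma(\Bs u)^2$. Applied to
$(y_k,z_k)$ at the scale $s_k$, it gives $\beta=\sigma(\Bs v)$. By symmetry,
\[
\beta=\sigma(\Bs v)\ge u^\top\Bs v=v^\top\Bs u=\sigma(\Bs u)=\alpha .
\]
Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\lambda\in(0,\infty)\setminus\Sigma$. There is $\delta_\lambda\in(0,\delta_0]$ such
that, for any steps $(x,y)$ and $(y,z)$ in the ball of radius $\delta_\lambda$ with
$x\ne0$,
\begin{equation}\label{eq:barrier}
R(x,y)\ge\lambda\ \Longrightarrow\ R(y,z)\ge\lambda .
\end{equation}
Indeed, counterexamples tending to $0$ would have a subsequence as in
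Lemma~\ref{lem:mono}, with $\alpha\ge\lambda\ge\beta$. This would force
$\lambda=\alpha=\beta\in\Sigma$.

\smallskip\noindent(i) By Lemma~\ref{lem:step}, if $\Delta_n=0$ for a large enough $n$, the
run is constant from then on. So $\Delta_n\ne0$ for all large $n$, and
$R_n:=R(\Delta_n,\Delta_{n+1})$ is defined and bounded. By \eqref{eq:barrier}, for each
positive $\lambda\notin\Sigma$, either $R_n\ge\lambda$ eventually or $R_n<\lambda$
eventually. Such numbers $\lambda$ are dense in $(0,\infty)$, so $(R_n)$ converges. Its
limit is $0$ or, by Lemma~\ref{lem:mono}, a positive element of $\Sigma$. The sequence
$G(\Delta_n)^{1/(2n)}$ has the same limit. So does $\|\Delta_n\|^{1/n}$, because
\[
G(\Delta_{n+1})/C_0\le\|\Delta_n\|^2\le G(\Delta_n)/\gamma .
\]

\noindent(ii) By Proposition~\ref{prop:eval}(i), there is $u\in\Us$ with
$\sigma(\Bs u)=\rho(a)$. Since this maximum is positive, $a(u)=1$ by homogeneity. By (A5),
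there are $t_k\downarrow0$ and $x_k\in\Xs$ with $x_k/t_k\to u$ and $2G(x_k)/t_k^2\to1$.

Fix $\lambda\in(0,\rho(a))\setminus\Sigma$. By Proposition~\ref{prop:local}, for large $k$
there is a run from $\ts+x_k$ that converges to $\ts$ and stays within distance
$\delta_\lambda$ of it. Let $(x_k,y_k)$ be its first step. The vectors $y_k/t_k$ are
bounded, so Lemma~\ref{lem:blow}(iii), applied along subsequences, gives
$R(x_k,y_k)\to\rho(a)>\lambda$. For large $k$, \eqref{eq:barrier} then gives
$R_n\ge\lambda$ along the whole run. By (i), its rate lies in
$\Sigma\cap[\lambda,\rho(a)]$.

We can take $\lambda$ arbitrarily close to $\rho(a)$. If $\Sigma$ is finite, we can take it
so close that this intersection is $\{\rho(a)\}$. Theorem~\ref{thm:main}(iii) shows that no
convergent run has a larger rate.
\end{proof}

\subsection{Comments on the assumptions}\label{app:comments}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
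Let $\delta_1$ and $C\ge1$ be the constants of Proposition~\ref{prop:contract}. By (A$'$1),
there is $\delta_2\le\delta_1$ such that every $x\in\Xs$ with $\|x\|\le\delta_2$ begins a
step, and every such step $(x,y)$ has $\|y\|\le\delta_1$. Set $\delta:=\delta_2/C$, and let
$\|\Delta_0\|\le\delta$. If $\Delta_0,\dots,\Delta_n$ have norm at most $\delta_2$, then
$\Delta_{n+1}$ exists and has norm at most $\delta_1$. Proposition~\ref{prop:contract}
gives $\|\Delta_{n+1}\|\le C\rho^{n+1}\|\Delta_0\|\le\delta_2$. We conclude by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A5}]
We use three standard facts \cite[Chapter~2]{bcr}. A set defined by a first-order formula
from semialgebraic sets is semialgebraic. A semialgebraic function on $(0,\infty)$ has a
limit, possibly infinite, at $0$. A semialgebraic set is a finite union of connected $C^1$
submanifolds.

In case (i), \eqref{eq:G} gives $G(y)=G_0(y)+o(\|y\|^2)$ on $\Xs$, where $G_0$ is
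semialgebraic. Replacing $G$ by $G_0$ changes neither $a$ nor the validity of (A5). In
particular, $\Us$ is semialgebraic. If $a(u)<\infty$, the function
\[
t\mapsto\inf_{y\in\Xs}\Big(\|y/t-u\|+\big|2G_0(y)/t^2-a(u)\big|\Big)
\]
is semialgebraic, and its lower limit at $0$ is zero. Its limit is therefore zero, which is
(A5).

In case (ii), parametrize $\Xs$ near $0$ by a $C^2$ map $\chi$ defined on the tangent space
$\mathsf T$, with $\chi(u)=u+O(\|u\|^2)$. The function $G\circ\chi$ is $C^2$ and has a local
minimum at $0$. So $G(\chi(u))=\frac12u^\top Hu+o(\|u\|^2)$ for some matrix $H$. It follows
that $a(u)=u^\top Hu$ on $\mathsf T$ and $a=+\infty$ elsewhere, and that (A5) holds with
$z_k=\chi(t_ku)$. Again $\Us$ is semialgebraic.

Now let $\Bs$ be symmetric. The set of pairs $(u,v)$ in the definition of $\Sigma$ is
semialgebraic. Let $t\mapsto(u(t),v(t))$ be a $C^1$ curve in this set, defined on an open
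interval. The functions $s\mapsto v(s)^\top\Bs u(t)$ and $s\mapsto v(t)^\top\Bs u(s)$ are
both maximal at $s=t$. Hence $v(t)^\top\Bs u(t)$ has zero derivative. So $v^\top\Bs u$ is
constant on each of the finitely many connected submanifolds that form the set.
\end{proof}

\subsection{Discussion}\label{app:disc}

\begin{proof}[Proof of Proposition~\ref{prop:nonasym}]
The first-order optimality conditions give $\partial_2\Q_\ts(\ts)^\top\Delta_j\ge0$ and
$\partial_2\Q_{\theta_{j-1}}(\theta_j)^\top\Delta_j\le0$. Therefore
\[
\|\Delta_j\|_S^2
\le\big(\partial_2\Q_\ts(\theta_j)-\partial_2\Q_{\theta_{j-1}}(\theta_j)\big)^\top\Delta_j
\le\Delta_j^\top B\Delta_{j-1}+\varepsilon\|\Delta_j\|_S\|\Delta_{j-1}\|_S .
\]
We may assume that $\Delta_n\ne0$, in which case no earlier $\Delta_j$ vanishes. With
$u_j:=\Delta_j/\|\Delta_j\|_S$, we get
$\|\Delta_j\|_S/\|\Delta_{j-1}\|_S\le u_j^\top Bu_{j-1}+\varepsilon$. Multiply over
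$1\le j\le n$ and apply Lemma~\ref{lem:power}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Let $M_1,M_2$ be rational $d\times d$ matrices of norm less than $1$. Take
\[
\Theta:=(\R^d\times\{0\})\cup(\{0\}\times\R^d),\qquad
B:=\begin{pmatrix}M_1&M_2\\M_1&M_2\end{pmatrix}.
\]
The nearest points of $\Theta$ to $(p,p)$ are $(p,0)$ and $(0,p)$. So the runs realize
exactly the products of $M_1$ and $M_2$, in any order, applied to any vector, and they all
converge to $0$. For $d=1$, $M_1=1/2$ and $M_2=1/4$, alternating between rapidly growing
blocks of equal factors gives a run for which $\|\theta_n\|^{1/n}$ has no limit.

The joint spectral radius of $\{M_1,M_2\}$ is $\lim_n\max\|P\|^{1/n}$, where $P$ ranges
over the products of length $n$. It bounds the rate of every run. By \cite{bw}, it is also
the supremum, over all $n$ and all such $P$, of the $n$th root of the spectral radius of
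$P$. Periodic products thus show that it is the supremum of the rates. By \cite{bt}, it is
undecidable whether a pair of rational matrices has joint spectral radius at most $1$.
Dividing such a pair by an integer $k$ larger than both norms, and taking $r=1/k$, reduces
that problem to ours.

\smallskip\noindent(ii) The construction follows the idea of Whitney's arc of critical
points \cite{whitney}. By Assouad's embedding theorem \cite{assouad}, there are $N$ and a
continuous map $\xi:[0,1]\to\R^N$ with $\|\xi(t)-\xi(s)\|^2\ge|t-s|$. Take
$K>\max\|\xi\|^2$ and $\varepsilon>0$ with $\varepsilon^2(K+1)<1$, and set
\[
u(t):=\varepsilon\Big(\xi(t),\sqrt{K+t-\|\xi(t)\|^2}\Big),\qquad
\lambda(t):=\|u(t)\|^2=\varepsilon^2(K+t)\in(0,1).
\]
Since $\|u(s)-u(t)\|^2\ge\lambda(s)-\lambda(t)$, we have $u(s)^\top u(t)\le\lambda(t)$.
Let $\Us$ be the convex hull of $\{0\}\cup u([0,1])$, let $a$ be the square of its
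Minkowski gauge, and let $\Theta:=\{a<\infty\}$. Then $\sigma(u(t))=\lambda(t)$ and
$a(u(t))=1$. As in Lemma~\ref{lem:blow}, for $\tau>0$ the function
$y\mapsto\frac12a(y)-\tau y^\top u(t)$ has minimum $-\frac12\tau^2\lambda(t)^2$. This
minimum is attained at $y=\tau\lambda(t)u(t)$.

Choose $(t_n)$ in $[0,1]$ with $t_{n+1}-t_n\to0$, resting alternately at $0$ and at $1$ for
so long that the Ces\`aro means of $\log\lambda(t_n)$ do not converge. Set $\tau_0:=1$,
$\tau_{n+1}:=\lambda(t_{n+1})\tau_n$ and $\theta_n:=\tau_nu(t_n)$. These points are
distinct, because $a(\theta_n)=\tau_n^2$, and they tend to $\ts:=0$. Define
$p(\theta_n):=\tau_nu(t_{n+1})$, and $p(\theta):=\theta$ at all other points. Then
$p(\theta)=\theta+o(\|\theta\|)$ as $\theta\to0$.

The sequence $(\theta_n)$ is a run for
$\Q_\theta(\theta'):=\frac12a(\theta')-p(\theta)^\top\theta'$. Here $G=a/2$ is convex and
admissible, so (A1)--(A5) hold with $\Bs=I$ and $\As=0$. Finally,
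$\frac1n\log\|\theta_n\|=\frac1n\sum_{j=1}^n\log\lambda(t_j)+o(1)$ has no limit.
\end{proof}

\section{Technical result}\label{app:tech}

\begin{lemma}\label{lem:power}
Let $S$ be symmetric and positive definite on $\Vs$, let $w:=w_\Vs(S,B)$, and let
$\varepsilon\ge0$ and $m\ge1$. If $u_0,\dots,u_m\in\Vs$ satisfy $\|u_j\|_S\le1$, then
\[
\prod_{j=1}^m\big(u_j^\top Bu_{j-1}+\varepsilon\big)_+\le2(w+\varepsilon)^m .
\]
\end{lemma}
\begin{proof}
We may assume that every factor is positive. Let $c_0=c_m=2^{-1/2}$, and $c_j=1$ for
$0<j<m$. Then $\sum_{j=0}^mc_j^2=m$ and $\prod_{j=1}^mc_jc_{j-1}=1/2$. Set
$z(\omega):=\sum_{j=0}^mc_je^{ij\omega}u_j\in\Vs+i\Vs$. By orthogonality of the
exponentials,
\[
\sum_{j=1}^mc_jc_{j-1}\,u_j^\top Bu_{j-1}
=\frac1{2\pi}\int_0^{2\pi}e^{i\omega}z(\omega)^*Bz(\omega)\,d\omega
\le\frac w{2\pi}\int_0^{2\pi}z(\omega)^*Sz(\omega)\,d\omega\le wm .
\]
So the $m$ positive numbers $c_jc_{j-1}(u_j^\top Bu_{j-1}+\varepsilon)$ have arithmetic
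mean at most $w+\varepsilon$. Their product is therefore at most $(w+\varepsilon)^m$.
\end{proof}

\end{document}
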